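# SUB-GAUSSIAN MEAN ESTIMATION FOR GENERAL MARKOV CHAINS, WITH THE OPTIMAL VARIANCE PROXY IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean of a vector-valued function of a stationary Markov chain, assuming only a spectral gap and two moments. The estimator uses the confidence level, a lower bound on the gap, and upper bounds on the norm and trace of the covariance. When the log-confidence is small compared with the effective sample size, its error is at most a dimension-free trace term plus a sub-Gaussian term whose constant is asymptotically optimal among all estimators. For independent data this removes the dimensional factor in earlier bounds for the sub-Gaussian term.

*Keywords and phrases:* Markov chain, spectral gap, heavy tails, mean estimation, variance proxy.

## 1. Introduction

A Gaussian average with variance $V/n$ exceeds its mean by $\sqrt{2Vu/n}$ with probability at most $e^{-u}$. A deviation bound with this leading term is said to have *variance proxy* $V$. The sample size that the bound requires is proportional to $V$, so the exact value of $V$ matters.

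For a bounded real function with variance $v$, averaged along a Markov chain with spectral gap $1-\lambda$, Jiang, Sun and Fan (2018) obtained the optimal variance proxy $v(1+\lambda)/(1-\lambda)$. They built on León and Perron (2004) and Fan, Jiang and Sun (2018). Statistical quantities, however, are often unbounded and multivariate. We ask whether the same variance proxy can be reached for a random vector with only two moments. The sample mean cannot do so, even for independent scalars (Catoni, 2012).

For independent scalars, Catoni (2012) constructed an estimator with variance proxy $v$, and Lee and Valiant (2021) did so without knowing $v$. For independent vectors with covariance $\Sigma$, Lugosi and Mendelson (2019) attained the Gaussian radius $\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{2\|\Sigma\|u/n}$ up to a constant factor. Hopkins (2020) attained it, also up to a constant factor, in polynomial time.

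Less is known about the constant. Lee and Valiant (2022) showed that it can be $1+o(1)$ when $\operatorname{tr}\Sigma/\|\Sigma\|\gg u^2$. When the sub-Gaussian term dominates, intersecting one-dimensional confidence intervals in $\mathbb R^d$ loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price (2024) reduced this loss by a small constant factor and left the optimal constant open. For Markov chains, truncation and Bernstein's inequality give rates of the right order in related problems (Fan, Guo and Jiang, 2022).

We determine the optimal variance proxy for every dimension and every spectral gap. The chains have a general state space and need not be reversible. The quantities $\lambda_+(P)\le\lambda(P)$ are recalled in Section 2.1. Throughout, $K$ denotes a universal constant whose value may change from line to line.

**Theorem 1.1.** *Let $\{X_i\}_{i\ge1}$ be a stationary Markov chain with invariant distribution $\pi$ and $\lambda_+(P)\le\lambda$, where $\lambda\in[0,1)$. Let $f:\mathcal X\to\mathbb R^d$ have mean $\mu$ and covariance $\Sigma$ under $\pi$, with $\|\Sigma\|\le v$ and $\operatorname{tr}\Sigma\le T$ for some $0<v\le T$. Put*
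$$N=\frac{1-\lambda}{1+\lambda}\,n .$$
*For $1\le u\le N/K$ there is an estimator $\widehat\mu$, depending only on $f(X_1),\dots,f(X_n)$ and $(v,T,\lambda,u)$, such that with probability at least $1-2e^{-u}$,*
$$\|\widehat\mu-\mu\|\le\Big(1+K\sqrt{u/N}\Big)\left(\sqrt{\frac{2vu}{N}}+\sqrt{\frac{3T}{N}}\right).\tag{1.1}$$
*Such an estimator can be computed in a number of steps polynomial in $n$ and $d$. A step is an elementary arithmetic operation, a leading-eigenvector computation, or an evaluation of one of the scalar functions in (2.4).*

For a particular function, the long-run covariance
$$\Gamma=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{i=1}^nf(X_i)\Big)$$
may be much smaller than its worst-case bound. For bounded scalar functions, Paulin (2015) and Lemańczyk (2018) proved Bernstein inequalities involving $\Gamma$. Under an absolute spectral gap we obtain the constant of the central limit theorem itself.

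**Theorem 1.2.** *Let $\{X_i\}_{i\ge1}$ be a stationary Markov chain with $\lambda(P)\le1-\gamma$, where $\gamma\in(0,1]$. Let $f:\mathcal X\to\mathbb R^d$ be square integrable with mean $\mu$, and suppose that $\|\Gamma\|\le v$ and $\operatorname{tr}\Gamma\le T$ for some $0<v\le T$. For $1\le u\le\gamma n/K$ there is an estimator $\widehat\mu$, depending only on $f(X_1),\dots,f(X_n)$ and $(v,T,\gamma,u)$, such that with probability at least $1-2e^{-u}$,*
$$\|\widehat\mu-\mu\|\le\left(1+K\Big(\frac{u}{\gamma n}\Big)^{1/4}\right)\left(\sqrt{\frac{2vu}{n}}+\sqrt{\frac{3T}{n}}\right).$$

No estimator can improve the sub-Gaussian constant, even on two states.

**Theorem 1.3.** *Let $\lambda\in[0,1)$, $v>0$, $u\ge1$ and $N=n(1-\lambda)/(1+\lambda)$. Let $f(x)=\sqrt v\,x$ on $\{-1,1\}$. For every estimator $\widetilde\mu$ based on $X_1,\dots,X_n$, there is a stationary reversible chain on $\{-1,1\}$ with $\lambda(P)=\lambda_+(P)=\lambda$ for which*
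$$\mathbb P\left(|\widetilde\mu-\pi(f)|\ge\Big(1-\frac K{\sqrt u}-K\sqrt{u/N}\Big)\sqrt{\frac{2vu}N}\right)>2e^{-u}.$$

These results add three things to the literature.

First, in the regime $T/v\ll u\ll N$, Theorems 1.1 and 1.3 identify the minimax radius as $(1+o(1))\sqrt{2vu/N}$. Heavy tails and dimension therefore cost nothing in the variance proxy.

Second, the case $\lambda=0$ answers the question left open by Gupta, Hopkins and Price (2024): when the sub-Gaussian term dominates, the Gaussian constant is attainable in every dimension. To our knowledge this is new for independent data.

Third, neither $d$ nor any feature of the state space appears in the bounds, and no mixing time or minorization condition is used. Table 1 compares the variance proxies.

**Table 1.** *Variance proxies when the sub-Gaussian term dominates. Here $v$ bounds $\|\Sigma\|$, and $c_0>0$ is a small constant.*

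| reference | data | function | variance proxy |
|---|---|---|---|
| Catoni (2012) | independent | scalar, two moments | $v$ |
| Lugosi and Mendelson (2019) | independent | vector, two moments | $Kv$ |
| Gupta et al. (2024) | independent | vector, two moments | $(1-c_0)\frac{2d}{d+1}v$, for $d\ge2$ |
| Jiang et al. (2018) | Markov | scalar, bounded | $\frac{1+\lambda}{1-\lambda}v$ |
| Theorem 1.1 | Markov | vector, two moments | $\frac{1+\lambda}{1-\lambda}v$ |

We do not claim that the constant $3$ in the trace term is optimal, and we do not treat unknown $(v,T,\lambda)$. Neither $K$ nor the running time has been optimized.

The estimator is a weighted mean whose weights shrink along the directions of largest weighted variance. Such spectral reweighting is familiar in robust statistics (Diakonikolas, Kane and Pensia, 2020; Hopkins, Li and Zhang, 2020; Depersin and Lecué, 2022). We analyze it by the Gaussian PAC-Bayesian method of Catoni and Giulini (2017). The main new ingredient is Lemma 3.3. It divides the quadratic term of Catoni's influence function between the tested direction and an independent complex Gaussian direction. The second direction pays for the data-dependent weights, while the two coefficients still add up to exactly $1/2$.

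Section 2 collects the tools and defines the estimator. Section 3 contains the proofs.

## 2. Preliminaries

The state space $\mathcal X$ is standard Borel. We write $Z_i=f(X_i)$, and $\|x\|_A^2=x^\top Ax$ for a positive semidefinite matrix $A$.

### 2.1. Spectral gaps and the León–Perron comparison

For the transition operator $P$ on $\mathcal L_2(\pi)$, let
$$\lambda(P)=\sup_h\|Ph\|_\pi,\qquad\lambda_+(P)=\sup_h\langle h,Ph\rangle_\pi,$$
where $h$ ranges over real functions with $\pi(h)=0$ and $\|h\|_\pi=1$. The absolute and right spectral gaps are $1-\lambda(P)$ and $1-\lambda_+(P)$.

**Lemma 2.1** (Fan, Jiang and Sun, 2018; Lemma 2.2 in Jiang, Sun and Fan, 2018). *Suppose that the chain is stationary and $\lambda_+(P)\vee0\le\lambda<1$. For every bounded $h$,*
$$\mathbb E\,e^{\sum_{i=1}^nh(X_i)}\le\Big(\sup_{\|g\|_\pi=1}\big\{\lambda\,\pi(g^2e^h)+(1-\lambda)\,\pi(ge^{h/2})^2\big\}\Big)^n .$$

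The supremum is the norm of the tilted León–Perron operator. The cited statement has $\lambda=\lambda_+(P)\vee0$. It extends to larger $\lambda$ because $\pi(ge^{h/2})^2\le\pi(g^2e^h)$.

### 2.2. Relative entropy and complex Gaussians

We use the Gibbs variational inequality
$$\int H\,dQ\le\mathrm{KL}(Q\|\nu)+\log\int e^H\,d\nu .\tag{2.1}$$

Let $\mathcal{CN}(0,A)$ be the law of $b=(b_1+\mathrm ib_2)/\sqrt2$, where $b_1,b_2$ are independent with law $\mathcal N(0,A)$. For real $x$, the variable $|b^\top x|^2$ has the law of $\|x\|_A^2\,\xi$. Here and below, $\xi$ is exponential with mean one.

The Gaussian entropy formula gives, for $a_0\in\mathbb R^d$, $B\succeq0$ and $z\in\mathbb C$,
$$\begin{aligned}
\mathrm{KL}\big(\mathcal N(a_0,\beta I)\,\|\,\mathcal N(0,\beta I)\big)&=\|a_0\|^2/(2\beta),\\
\mathrm{KL}\big(\mathcal{CN}(0,B+\beta I)\,\|\,\mathcal{CN}(0,\beta I)\big)&\le\operatorname{tr}B/\beta,\\
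\mathrm{KL}\big(\mathcal{CN}(z,\kappa)\,\|\,\mathcal{CN}(0,\kappa)\big)&=|z|^2/\kappa .
\end{aligned}\tag{2.2}$$

### 2.3. The weight function

Fix $\lambda\in[0,1)$ and put
$$p=\frac{\lambda}{(1+\lambda)^2},\qquad\alpha=\frac{1-p}3,\qquad\bar\alpha=\frac{1+2p}6 .$$
Then $0\le p<\frac14$, $\ \frac16\le\bar\alpha<\frac14<\alpha\le\frac13$, and $\alpha+\bar\alpha=\frac12$.

Let $\tau$ be uniform on $[\frac{\lambda}{1+\lambda},\frac1{1+\lambda}]$. For $y>-1$ define
$$\varphi(y)=\mathbb E\frac{y}{1+\tau y}=\frac{1+\lambda}{1-\lambda}\log\frac{1+\lambda+y}{1+\lambda+\lambda y}.\tag{2.3}$$
For $\lambda=0$ this is $\log(1+y)$. In general $\varphi$ is increasing and concave, $\varphi(y)\le y$, and
$$\varphi'(y)=\mathbb E(1+\tau y)^{-2}=\frac1{1+y+py^2}.$$

For $c\ge0$ define
$$\omega(c)=\mathbb E\varphi'(c\xi),\qquad w(c)=\omega(c)\min\{1,(4-c)_+\},\qquad\Psi(c)=\int_0^cw(t)\,dt .\tag{2.4}$$
The weight $w$ is nonincreasing and takes values in $[0,1]$. It is $2$-Lipschitz, because $|\varphi''|\le2\mathbb E\tau=1$ on $[0,\infty)$. Hence $\Psi$ is concave and continuously differentiable.

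Integration by parts gives
$$\mathbb E\varphi(c\xi)=c\,\omega(c).\tag{2.5}$$
Since $\varphi'$ is convex, $\omega(c)\ge\varphi'(c)\ge(1+c/2)^{-2}$. As the left side of (2.5) increases with $c$, it follows that
$$1-w(c)\le c\wedge1\le\tfrac94\Psi(c),\qquad\Psi(c)\le c\wedge4\le9\,\mathbb E\varphi(c\xi).\tag{2.6}$$

### 2.4. The estimator

In the setting of Theorem 1.1, put
$$\varepsilon=\sqrt{\frac uN},\qquad R=\sqrt{\frac{2vu}N}+\sqrt{\frac{3T}N},$$
$$\rho=\min\Big\{\sqrt{\frac{2u}{Nv}},\frac\varepsilon R\Big\},\qquad\beta=\rho\sqrt{\frac3{NT}},\qquad\eta=\rho R .$$
The hypothesis $u\le N/K$ lets us assume that $\varepsilon$ is below any fixed universal constant.

Let $\mathcal B_r=\{B\succeq0:\operatorname{tr}B\le r^2\}$, and define
$$c_i(m,B)=\bar\alpha\|Z_i-m\|^2_{B+\beta I},\qquad L(m,B)=\frac1n\sum_{i=1}^n\Psi(c_i(m,B)),\qquad F_r(m)=\max_{B\in\mathcal B_r}L(m,B).$$
The estimator is a measurable choice of
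$$\widehat\mu\in\operatorname*{arg\,min}_{m\in\mathbb R^d}F_\rho(m).\tag{2.7}$$
A minimizer exists, since $F_\rho$ is continuous and equals its upper bound $\Psi(4)$ outside a bounded set.

We record some relations between the parameters. First,
$$\Theta:=\frac{v\rho^2}2+\frac uN+\frac{\beta T}2+\frac{3\rho^2}{2\beta N}
=\rho\Big(\frac{v\rho}2+\frac u{N\rho}+\sqrt{\frac{3T}N}\Big)\le(1+\varepsilon)\eta .\tag{2.8}$$
Indeed, the bracket equals $R$ if $\rho=\sqrt{2u/(Nv)}$. Otherwise $v\rho/2\le\sqrt{2vu/N}$ and $u/(N\rho)=\varepsilon R$.

Second,
$$\varepsilon^2/2\le\eta\le\varepsilon,\qquad\rho^2/N\le\beta\le2\rho^2 .\tag{2.9}$$
The bound $\eta\le\varepsilon$ holds by definition, and both lower bounds then follow from (2.8). For the last bound, note that $R\le4\varepsilon\sqrt T$. So $\beta/\rho^2$ either equals $\sqrt{3v/(2uT)}$ or is at most $4\sqrt{3/N}$.

## 3. Proofs of Theorems 1.1–1.3

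The proof of Theorem 1.1 has three steps. Lemmas 3.1 and 3.2 bound averages of $\varphi$ along the chain from above. Lemma 3.3 bounds a smoothed version of $\varphi$ from below by a weighted quadratic. Lemma 3.4 compares the two bounds at an approximate stationary point of (2.7).

### 3.1. An exponential inequality for unbounded functions

**Lemma 3.1.** *Let the chain be as in Theorem 1.1. If $Y:\mathcal X\to\mathbb R$ satisfies $\inf Y>-1$ and $\pi(Y)\le z$ for some $z\ge0$, then*
$$\mathbb E\exp\Big(\frac Nn\sum_{i=1}^n\varphi(Y(X_i))\Big)\le e^{Nz}.$$

*Proof of Lemma 3.1.* By monotone convergence we may assume that $Y$ is bounded. Put
$$W=1+\frac Y{1+\lambda},\qquad W_0=1+\frac z{1+\lambda},\qquad G(x)=\frac{x}{1-\lambda+\lambda x}.$$
By (2.3), the bounded function $h=(N/n)\varphi(Y)$ satisfies $e^h=G(W)$.

Let $M=G(W_0)$. Then $M\ge1>\lambda e^h$, and
$$\frac{(1-\lambda)e^h}{M-\lambda e^h}=\frac{(1-\lambda)W}{(1-\lambda)M+\lambda(M-1)W}.$$
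The right side is increasing and concave in $W$, and equals $1$ at $W=W_0$. Since $\pi(W)\le W_0$, its mean is at most $1$ by Jensen's inequality.

The Cauchy–Schwarz inequality now gives
$$(1-\lambda)\pi(ge^{h/2})^2\le\pi\big(g^2(M-\lambda e^h)\big)\qquad\text{for all }g\in\mathcal L_2(\pi).$$
So the supremum in Lemma 2.1 is at most $M$. Finally, $M^n=e^{N\varphi(z)}\le e^{Nz}$. □

**Lemma 3.2.** *Let $\nu$ be a probability measure on a parameter space. Let $Y_\theta(x)\ge-1/(4\alpha)$ be jointly measurable, with $0\le\pi(Y_\theta)<\infty$. With probability at least $1-e^{-u}$, simultaneously for all probability measures $Q$,*
$$\frac1n\sum_{i=1}^n\int\varphi(Y_\theta(X_i))\,Q(d\theta)\le\int\pi(Y_\theta)\,Q(d\theta)+\frac{\mathrm{KL}(Q\|\nu)+u}{N}.$$

*Proof of Lemma 3.2.* Put $H(\theta)=\frac Nn\sum_i\varphi(Y_\theta(X_i))-N\pi(Y_\theta)$. Since $1/(4\alpha)<1$, Lemma 3.1 and Fubini's theorem give $\mathbb E\int e^Hd\nu\le1$. Hence $\int e^Hd\nu\le e^u$ with probability at least $1-e^{-u}$. On this event, apply (2.1) to any $Q$ for which the asserted upper bound is finite. □

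### 3.2. A pointwise inequality

**Lemma 3.3.** *For all $s\in\mathbb R$ and $c\ge0$,*
$$\mathbb E\,\varphi(s+\alpha s^2+c\xi)\ge w(c)\,(c+s-\bar\alpha s^2).$$

*Proof of Lemma 3.3.* Write $y=s+\alpha s^2$, so that $y\ge-1/(4\alpha)>-1$.

*Step 1.* We show that
$$\varphi(s+\alpha s^2)\ge s-\bar\alpha s^2 .\tag{3.1}$$
For $\lambda=0$ this is the inequality $e^{s-s^2/6}\le1+s+s^2/3$ of Delyon (2009).

Both sides of (3.1) vanish at $s=0$. The derivative of their difference, multiplied by the positive number $1+y+py^2$, is
$$1+2\alpha s-(1-2\bar\alpha s)(1+y+py^2).$$
Since $\alpha+\bar\alpha=\frac12$ and $\alpha+p=2\bar\alpha$, the terms of degree at most two cancel. With $x=\alpha s$, what remains is
$$s^3\left[\frac{1-2p+10p^2}9+\frac{p(1+5p)}3\,x+\frac{p(1+2p)}3\,x^2\right].$$
For $0\le p\le\frac14$, the bracket is at least
$$\frac{1-2p+10p^2}9-\frac{p(1+5p)^2}{12(1+2p)}\ge\frac1{10}-\frac9{128}>0 .$$
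Thus the derivative has the sign of $s$, which proves (3.1).

The minimum of $y$ occurs at $s=-1/(2\alpha)$. Applying (3.1) there shows that, for every $s$,
$$\varphi(y)\ge-\frac1{2\alpha}-\frac{\bar\alpha}{4\alpha^2}\ge-3 .\tag{3.2}$$

*Step 2.* We show that
$$\varphi(t+y)\ge\varphi(t)+\varphi'(t)\varphi(y)\qquad\text{for }t\ge0 .\tag{3.3}$$
For fixed $\tau\in[0,1]$,
$$\frac{t+y}{1+\tau(t+y)}-\frac t{1+\tau t}=\frac{y}{(1+\tau t)(1+\tau t+\tau y)}\ge\frac1{(1+\tau t)^2}\cdot\frac y{1+\tau y}.$$
The inequality holds because $(1+\tau t)(1+\tau y)-(1+\tau t+\tau y)=\tau^2ty$ has the sign of $y$. Both factors on the right are nonincreasing in $\tau$, so the mean of their product is at least the product of their means. This gives (3.3).

*Step 3.* Take $t=c\xi$ in (3.3) and use (2.5):
$$\mathbb E\varphi(y+c\xi)\ge\omega(c)\,\big(c+\varphi(y)\big).$$
If $c\le3$, then $\omega(c)=w(c)$. If $c>3$, then $c+\varphi(y)\ge0$ by (3.2), and $\omega(c)\ge w(c)$. In both cases we may replace $\omega$ by $w$, and (3.1) completes the proof. □

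The exact identity (2.5) relies on $\xi$ being exponential. This is why the second direction below is complex.

### 3.3. Approximate stationary points

Fix $r$ with $\sqrt{\beta/2}\le r\le\rho$. This range is nonempty by (2.9). For $m\in\mathbb R^d$ and $B\in\mathcal B_r$, define
$$w_i=w(c_i(m,B)),\qquad\bar w=\frac1n\sum_iw_i,\qquad m^+=\frac1{n\bar w}\sum_iw_iZ_i,$$
$$\operatorname{gap}_r(m,B)=\max_{B'\in\mathcal B_r}\frac1n\sum_iw_i\big(c_i(m,B')-c_i(m,B)\big).$$
We use these quantities only when $F_r(m)\le200\eta$. In that case (2.6) gives
$$\bar w\ge1-450\eta\ge\tfrac12 .\tag{3.4}$$

For all $m'$ and $B'$, expanding the square around the weighted mean gives
$$\frac1n\sum_iw_ic_i(m',B')=\frac1n\sum_iw_ic_i(m^+,B')+\bar\alpha\bar w\,\|m'-m^+\|^2_{B'+\beta I}.\tag{3.5}$$
Bound each term $\Psi(c_i(m^+,B'))$ by the tangent of $\Psi$ at $c_i(m,B)$. Then use (3.5) with $m'=m$ and maximize over $B'$. This yields
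$$F_r(m^+)\le F_r(m)+\operatorname{gap}_r(m,B)-\frac\beta{12}\|m^+-m\|^2 .\tag{3.6}$$

**Lemma 3.4.** *In the setting of Theorem 1.1, there is an event of probability at least $1-2e^{-u}$ on which the following hold for all $r\in[\sqrt{\beta/2},\rho]$.*

*(i) $F_r(\mu)\le18\eta$.*

*(ii) If $m\in\mathbb R^d$ and $B\in\mathcal B_r$ satisfy*
$$F_r(m)\le200\eta,\qquad\operatorname{gap}_r(m,B)\le\varepsilon\eta,\qquad r\|m^+-m\|\le\varepsilon\eta,$$
*then $r\|m-\mu\|\le(1+K\varepsilon)\eta$.*

*Proof of Lemma 3.4.* We apply Lemma 3.2 twice and intersect the two events.

*Part (i).* Take $\nu=\mathcal{CN}(0,\beta I)$ and $Y_b=\bar\alpha|b^\top(f-\mu)|^2$. For $B\in\mathcal B_\rho$, choose $Q=\mathcal{CN}(0,B+\beta I)$. Under $Q$, the variable $Y_b(X_i)$ has the law of $c_i(\mu,B)\xi$. By (2.6), (2.2) and (2.8),
$$\frac19L(\mu,B)\le\bar\alpha(v\rho^2+\beta T)+\frac{\rho^2/\beta+u}N\le\Theta\le2\eta .$$

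*Part (ii).* Put $\kappa=2000\,\varepsilon\eta$. Take $\theta=(a,b,\zeta)$ and
$$\nu=\mathcal N(0,\beta I)\otimes\mathcal{CN}(0,\beta I)\otimes\mathcal{CN}(0,\kappa),$$
$$Y_\theta=a^\top(f-\mu)+\alpha\big(a^\top(f-\mu)\big)^2+\bar\alpha\big|b^\top(f-\mu)+\zeta\big|^2 .$$
Then $Y_\theta\ge-1/(4\alpha)$ and
$$\pi(Y_\theta)=\alpha\,a^\top\Sigma a+\bar\alpha\,(b^*\Sigma b+|\zeta|^2)\ge0,$$
so Lemma 3.2 applies. Its event does not depend on $(r,m,B)$.

Let $(r,m,B)$ satisfy the hypotheses, and assume $m\ne\mu$. Put
$$D=r\|m-\mu\|,\qquad a_0=r\frac{m-\mu}{\|m-\mu\|},\qquad B_0=a_0a_0^\top\in\mathcal B_r .$$

*A crude bound.* For each $i$, one of $|a_0^\top(Z_i-m)|$ and $|a_0^\top(Z_i-\mu)|$ is at least $D/2$. Hence
$$\Psi(\bar\alpha D^2/4)\le L(m,B_0)+L(\mu,B_0)\le218\eta .$$
Since $\eta$ is small, (2.6) gives
$$D\le110\sqrt\eta .\tag{3.7}$$

*The upper bound.* Define $Q$ as follows. Take independent
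$$a\sim\mathcal N(a_0,\beta I),\qquad b\sim\mathcal{CN}(0,B+\beta I),\qquad\zeta'\sim\mathcal{CN}(0,\kappa),$$
and set $\zeta=b^\top(\mu-m)+\zeta'$.

Since $\beta\le2r^2$, we have $\|m-\mu\|^2_{B+\beta I}\le3D^2$. By (2.2) and the chain rule for relative entropy,
$$\mathrm{KL}(Q\|\nu)\le\frac{3\rho^2}{2\beta}+\frac{3D^2}\kappa .$$
Moreover,
$$\int\pi(Y_\theta)\,dQ\le(\alpha+\bar\alpha)(v\rho^2+\beta T)+\bar\alpha(3D^2+\kappa).$$
As $\alpha+\bar\alpha=\frac12$, Lemma 3.2 gives
$$S:=\frac1n\sum_i\int\varphi(Y_\theta(X_i))\,dQ\le\Theta+\kappa+D^2+\frac{3D^2}{N\kappa}.\tag{3.8}$$

*The lower bound.* Under $Q$ we have $b^\top(Z_i-\mu)+\zeta=b^\top(Z_i-m)+\zeta'$. So the last term of $Y_\theta(X_i)$ has the law of $(c_i(m,B)+\bar\alpha\kappa)\xi$. It is independent of $s_i=a^\top(Z_i-\mu)$, and
$$\int s_i\,dQ=a_0^\top(Z_i-\mu),\qquad\bar\alpha\int s_i^2\,dQ=c_i(\mu,B_0).$$
Because $\varphi$ is increasing, we may drop the term $\bar\alpha\kappa\xi$. Lemma 3.3, applied conditionally on $a$, then gives
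$$S\ge\bar w\,a_0^\top(m^+-\mu)+\frac1n\sum_iw_i\big(c_i(m,B)-c_i(\mu,B_0)\big).$$

The first term is at least $\bar wD-\varepsilon\eta$. For the second, use (3.5) with $m'=\mu$ and with $m'=m$, and then the bound on the gap:
$$\begin{aligned}
\frac1n\sum_iw_ic_i(\mu,B_0)&\le\frac1n\sum_iw_ic_i(m,B_0)+3\bar\alpha r^2\|m^+-\mu\|^2\\
&\le\frac1n\sum_iw_ic_i(m,B)+\varepsilon\eta+\tfrac34(D+\varepsilon\eta)^2 .
\end{aligned}$$
Therefore
$$S\ge\bar wD-2D^2-3\varepsilon\eta .\tag{3.9}$$

*Comparison.* Since $u\ge1$, we have $N\kappa\ge2000\eta/\varepsilon$. Combining (3.8), (3.9), (3.4) and (2.8) gives
$$D\le(1+2004\varepsilon)\eta+D\left(450\eta+3D+\frac{3\varepsilon D}{2000\eta}\right).\tag{3.10}$$
By (3.7) and $\eta\ge\varepsilon^2/2$, the last fraction is less than $1/4$. So the whole bracket is at most $1/2$ for small $\varepsilon$, and $D\le3\eta$. With this improved bound and $\eta\le\varepsilon$, the bracket is at most $K\varepsilon$. Now (3.10) gives $D\le(1+K\varepsilon)\eta$. □

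### 3.4. Proofs of the theorems

*Proof of Theorem 1.1.* We work on the event of Lemma 3.4.

Let $m=\widehat\mu$ be given by (2.7), and let $B$ maximize $L(m,\cdot)$ over $\mathcal B_\rho$. Then $F_\rho(m)\le F_\rho(\mu)\le18\eta$. First-order optimality of $B$ gives $\operatorname{gap}_\rho(m,B)=0$. Minimality of $m$ and (3.6) then force $m^+=m$. By Lemma 3.4(ii),
$$\|\widehat\mu-\mu\|\le(1+K\varepsilon)\eta/\rho=(1+K\varepsilon)R,$$
which is (1.1).

For the computational claim it suffices to find a pair satisfying the hypotheses of Lemma 3.4(ii) with $r=\rho$. We proceed in stages, starting at $r=\sqrt{\beta/2}$ and replacing $r$ by $2r\wedge\rho$ after each stage. By (2.9) there are $O(\log N)$ stages. Put
$$g_0=\frac{\beta\varepsilon^2\eta^2}{24\rho^2},\qquad\text{so that}\qquad\frac1{96N^4}\le g_0\le\varepsilon\eta .$$

*One stage.* Suppose that the stage begins with $F_r(m)\le200\eta$. Find $B\in\mathcal B_r$ with $\operatorname{gap}_r(m,B)\le g_0$. If $r\|m^+-m\|\le\varepsilon\eta$, end the stage. Otherwise replace $m$ by $m^+$ and repeat. By (3.6), each replacement lowers $F_r$ by at least $g_0$. So the stage ends after $O(N^4)$ replacements, and Lemma 3.4(ii) applies to its output.

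*Finding $B$.* We use the method of Frank and Wolfe (1956). The maximum defining the gap is attained at $B'=r^2ee^\top$, where $e$ is a leading unit eigenvector of $\sum_iw_i(Z_i-m)(Z_i-m)^\top$.

Terms of $L(m,\cdot)$ with $c_i(m,0)\ge4$ are constant. For the other terms, $|c_i(m,B')-c_i(m,B)|\le4\rho^2/\beta\le4N$. Hence the derivative of $t\mapsto L(m,B+t(B'-B))$ is $32N^2$-Lipschitz on $[0,1]$. While the gap exceeds $g_0$, the step $t=g_0/(32N^2)$ increases $L$ by at least $g_0^2/(64N^2)$. Since $0\le L\le4$, polynomially many steps suffice.

*Starting the stages.* By concavity of $\Psi$ and Lemma 3.4(i), for all $m$ and all $B\in\mathcal B_\rho$,
$$L(m,B)\le36\eta+2\bar\alpha\|m-\mu\|^2_{B+\beta I}.\tag{3.11}$$
A stage ends with $r\|m-\mu\|\le2\eta$. By (3.11), the next stage therefore begins with objective at most $36\eta+12\eta^2\le200\eta$.

For the first stage, let $m$ be the data point $Z_j$ that minimizes $L(Z_j,0)$. By Lemma 3.4(i) and (2.6), some $j$ has $c_j(\mu,0)\le41\eta$. So (3.11) gives $L(m,0)\le118\eta$. For $r^2=\beta/2$, concavity gives $F_r(m)\le\frac32L(m,0)\le200\eta$, as required.

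Outside the event of Lemma 3.4, the procedure returns $0$ if it exceeds these step bounds or meets $\bar w=0$. □

*Proof of Theorem 1.2.* Put
$$\theta=\Big(\frac u{\gamma n}\Big)^{1/4},\qquad\ell=\Big\lceil\frac1{\gamma\theta^2}\Big\rceil,\qquad k=\Big\lceil\frac{\log(1/\theta)}\gamma\Big\rceil .$$
We may assume that $\theta$ is small. Form $n'=\lfloor n/(\ell+k)\rfloor$ blocks of $\ell$ consecutive states, separated by $k$ unused states.

The blocks form a stationary Markov chain on $\mathcal X^\ell$. Its transition operator takes the conditional expectation given the first coordinate, applies $P^{k+1}$, and evaluates at the last coordinate of the preceding block. Its norm on centered functions is therefore at most $(1-\gamma)^{k+1}\le\theta$.

We next bound the covariance of a block average. Fix $e\in\mathbb R^d$, and let $g=e^\top(f-\mu)$ and $h=\sum_{j\ge0}P^jg$. Extending the stationary chain to time $0$, we have the martingale decomposition
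$$\sum_{i=1}^\ell g(X_i)=\sum_{i=1}^\ell\big(h(X_i)-Ph(X_{i-1})\big)+Ph(X_0)-Ph(X_\ell).$$
It holds for every block length. So $\Gamma$ exists, and
$$\sigma^2:=e^\top\Gamma e=\|h\|_\pi^2-\|Ph\|_\pi^2\ge\gamma\|h\|_\pi^2 .$$
The standard deviation of the block sum is thus at most
$$\sigma\sqrt\ell+2\sigma/\sqrt\gamma\le(1+2\theta)\sigma\sqrt\ell .$$
Hence the block average of $f$ has mean $\mu$ and covariance at most $(1+2\theta)^2\Gamma/\ell$.

Apply Theorem 1.1 to the block averages, with $\lambda=\theta$ and with $v,T$ multiplied by $(1+2\theta)^2/\ell$. The effective sample size is $N'=n'(1-\theta)/(1+\theta)$. Since $k/\ell\le K\theta$ and $(\ell+k)/n\le K\theta^2/u$, we have
$$\ell N'\ge(1-K\theta)n,\qquad u/N'\le K\theta^2 .$$
Substituting these bounds in (1.1) proves the theorem. □

*Proof of Theorem 1.3.* For $|\theta|\le\frac12$, let $\pi_\theta(x)=(1+\theta x)/2$ on $\{-1,1\}$. Let $\mathbb P_\theta$ be the law of the stationary chain with kernel
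$$P_\theta(x,y)=\lambda\mathbb I(x=y)+(1-\lambda)\pi_\theta(y).$$
This chain is reversible, its second eigenvalue is $\lambda$, and $\pi_\theta(f)=\theta\sqrt v$.

The likelihood ratio is $d\mathbb P_\theta/d\mathbb P_0=\prod_{i=1}^n(1+\theta U_i)$, where $U_1=X_1$ and, for $i\ge2$,
$$U_i=\begin{cases}-X_{i-1}&\text{if }X_i\ne X_{i-1},\\[2pt]\frac{1-\lambda}{1+\lambda}X_{i-1}&\text{if }X_i=X_{i-1}.\end{cases}$$
Under $\mathbb P_0$, the $U_i$ are martingale differences bounded by $1$. Their squares are independent, and $\mathbb E_0U_i^2=(1-\lambda)/(1+\lambda)$ for $i\ge2$.

Put $M=N+1$. By Chebyshev's inequality, the event
$$E=\Big\{\Big|\sum_iU_i\Big|\le2\sqrt M,\quad\sum_iU_i^2\le M+2\sqrt M\Big\}$$
has $\mathbb P_0(E)\ge\frac12$.

Let $0<\theta\le\frac12$. For $|x|\le\theta$ we have $\log(1+x)\ge x-(1+2\theta)x^2/2$. So on $E$ both likelihood ratios $d\mathbb P_{\pm\theta}/d\mathbb P_0$ are at least $e^{-J}$, where
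$$J=2\theta\sqrt M+\tfrac12(1+2\theta)\theta^2\big(M+2\sqrt M\big).$$
One of $E\cap\{\widetilde\mu\le0\}$ and $E\cap\{\widetilde\mu>0\}$ has $\mathbb P_0$-probability at least $\frac14$. Hence under one of $\mathbb P_{\pm\theta}$, the error is at least $\theta\sqrt v$ with probability at least $e^{-J}/4$.

Now let $\delta=K_1(u^{-1/2}+\sqrt{u/N})$ for a large universal constant $K_1$. If $\delta\ge1$, the claim is trivial because $2e^{-u}<1$. Otherwise take $\theta=(1-\delta)\sqrt{2u/N}$, which is at most $\frac12$. Then
$$J\le4\sqrt u+(1-\delta)\big(1+K\sqrt{u/N}\big)u\le u-3,$$
where $K$ does not depend on $K_1$ and the last inequality holds for large $K_1$. Thus $e^{-J}/4>2e^{-u}$. □

The chains in this proof have long-run variance at most $v(1+\lambda)/(1-\lambda)$. They therefore show that the sub-Gaussian constant in Theorem 1.2 is also optimal.

## References

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48** 1148–1185.

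Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability* **14** 752–779.

Depersin, J. and Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Annals of Statistics* **50** 511–536.

Diakonikolas, I., Kane, D. M. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. *Advances in Neural Information Processing Systems* **33**.

Fan, J., Guo, Y. and Jiang, B. (2022). Adaptive Huber regression on Markov-dependent data. *Stochastic Processes and their Applications* **150** 802–818.

Fan, J., Jiang, B. and Sun, Q. (2018). Hoeffding's lemma for Markov chains and its applications to statistical learning. arXiv:1802.00211.

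Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly* **3** 95–110.

Gupta, S., Hopkins, S. B. and Price, E. (2024). Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *Conference on Learning Theory*.

Hopkins, S. B. (2020). Mean estimation with sub-Gaussian rates in polynomial time. *Annals of Statistics* **48** 1193–1213.

Hopkins, S. B., Li, J. and Zhang, F. (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. *Advances in Neural Information Processing Systems* **33**.

Jiang, B., Sun, Q. and Fan, J. (2018). Bernstein's inequality for general Markov chains. arXiv:1805.10721.

Lee, J. C. H. and Valiant, P. (2021). Optimal sub-Gaussian mean estimation in $\mathbb R$. *IEEE Symposium on Foundations of Computer Science*.

Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in very high dimensions. *Innovations in Theoretical Computer Science*.

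Lemańczyk, M. (2018). General Bernstein-like inequality for additive functionals of Markov chains. arXiv:1811.09870.

León, C. A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability* **14** 958–970.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics* **47** 783–794.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability* **20**.
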